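# Predicting nearly as well as the best changing pruning of a decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line learner can predict nearly as well as the best pruning of a given decision tree, at a constant cost for each node of that pruning. The best pruning may change over time, however, growing in one part of the tree while it is cut back in another.

We ask whether a constant cost per node still suffices if a node is charged each time it is split. We prove that it does, however large or deep the tree. For any fixed $\alpha>0$, our algorithm takes time $O(d^{1+\alpha})$ on an instance whose path has length $d$. We also show that the optimal regret over $T$ trials against $G$ splits is $\Theta(\sqrt{TG})$, with no logarithmic factor, and we attain it efficiently.

The method keeps weights on small pieces of prunings instead of on single nodes. Some departure from the usual recursion is necessary: we prove that every algorithm that averages from the bottom of the tree upwards must pay for a logarithm of the depth.

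## 1. Introduction

A decision tree is usually grown too large and then cut back. Helmbold and Schapire [10] showed that an on-line learner need not decide where to cut. For every pruning $\mathcal P$, the loss of their master algorithm is at most a constant times the loss of $\mathcal P$, plus a constant times its size. The constants do not depend on the unpruned tree, which may be infinite. As in context tree weighting [17], a trial takes time proportional to the length of the instance's path.

The right place to cut can move. Prediction rules deep in the tree improve as they collect data, and the data themselves may drift. In this paper the learner competes with a pruning that may change from trial to trial. Let $G$ be the total number of times this pruning splits a leaf, including the splits that build it at the start. For a fixed pruning, $G$ is the number of internal nodes. Does the theorem of Helmbold and Schapire remain true with $G$ in place of the size?

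There are two reasons for doubt. First, a fixed pruning can be described with a constant number of bits per node, but saying which of $n$ leaves is split next takes $\log n$ bits. Second, if every node holds back some weight in case the pruning changes there, the resulting losses add up along a path.

Nevertheless, the answer is yes. For a fixed branching factor, we prove three results.

- A deterministic master pays a constant per split. Its coefficient on the pruning's loss is arbitrarily close to that of [10], and its running time is nearly linear in the length of the path (Theorem 1).
- The minimax regret is $\Theta(\sqrt{TG})$ on every nontrivial tree, and an efficient randomized master attains it (Theorem 2).
- A master that averages bottom-up can be forced to have regret $\Omega(\sqrt{TG\ln G})$ on a path of length $G$ (Theorem 3).

Several earlier methods apply to this problem. Algorithms for tracking the best expert [12], [9], [15] can treat each pruning as an expert, but they pay for a whole new pruning at every change. Freund et al. [6] and Luo and Schapire [14] treat the nodes as sleeping experts, and [14] also handles time-varying competitors. Using one sleeping expert for each node and starting time gives regret of order $\sqrt{TG\ln(NT)}$, where $N$ is the number of nodes visited. Herbster and Robinson [11] charge for the amount of change in a graph labeling, again with logarithms of the size of the graph. Context tree switching [16] mixes over sequences of prunings with a bottom-up recursion, but its bound is against a fixed tree. We know of no earlier bound whose cost per split is independent of the tree.

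Our proofs borrow several ideas. Sharing weight with nearby experts is used by Koolen and de Rooij [13] for experts on a line, and by Ding et al. [4] on a graph. Cutting a tree into small pieces that are handled exhaustively is a standard device in data structures [5], [7]. To remove the last logarithm we chain over random subsamples, following Alon et al. [1], and add up one learner per scale, following Gaillard and Gerchinovitz [8].

In summary, following a changing pruning costs no more, up to a constant factor, than the bound of [10] charges for a fixed pruning built with the same number of splits.

## 2. Preliminaries

We use the model of [10]. A *template tree* $\mathcal T$ is a rooted tree, possibly infinite, in which every internal node has $\sigma\ge2$ children. We assume that the root $\lambda$ is internal. We write $|u|$ for the depth of node $u$, and $\mathcal T_u$ for the subtree rooted at $u$. An instance $x$ is identified with a finite path from the root to a leaf. Its length is $|x|$, and $u\sqsubseteq x$ means that $u$ lies on it.

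A *pruning* $\mathcal P$ is a finite subtree containing the root, in which every node has all of its children or none. Its leaf on the path $x$ is $\mathrm{leaf}_{\mathcal P}(x)$.

In trial $t=1,\dots,T$, the master receives an instance $x^t$. It also receives a prediction $\mathrm{pred}^t(u)\in[0,1]$ from a *mini-expert* at each node $u\sqsubseteq x^t$. It predicts $\hat y^t\in[0,1]$, observes $y^t\in\{0,1\}$, and loses $|\hat y^t-y^t|$. Its total loss is $L_A$. Instances, mini-expert predictions and outcomes are arbitrary.

A *changing pruning* is a sequence $\mathbf P=(\mathcal P_1,\dots,\mathcal P_T)$ of prunings. We always let $\mathcal P_0$ consist of the root alone. The predictions and loss of $\mathbf P$ are
$$\xi^t=\mathrm{pred}^t(\mathrm{leaf}_{\mathcal P_t}(x^t)),\qquad L_{\mathbf P}=\sum_t|\xi^t-y^t|,$$
and the *regret* against $\mathbf P$ is $L_A-L_{\mathbf P}$.

The *status* of a node of $\mathcal T$ in a pruning is whether or not it is an internal node of that pruning. A *split* of $\mathbf P$ is a pair $(u,t)$ such that $u$ is internal in $\mathcal P_t$ but not in $\mathcal P_{t-1}$. Cutting back is not counted. Restricting $\mathbf P$ to a subsequence of the trials cannot increase its number of splits.

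In running times, we charge unit cost for an arithmetic operation, for reading a prediction, and for asking whether a node is a leaf of $\mathcal T$. Constants in $O(\cdot)$ may depend on $\sigma$ and on a parameter $\alpha\in(0,1]$. We have not tried to optimize constants.

## 3. An inefficient master algorithm

We begin with the first reason for doubt. The location of a change need not be described, because the change can be postponed until an instance leads to it.

Let $v=\mathrm{leaf}_{\mathcal P}(x)$ and $v'\sqsubseteq x$. The *move* of $\mathcal P$ along $x$ to $v'$ makes $v'$ a leaf. If $v'$ is above $v$, everything strictly below $v'$ is removed. If $v'$ is below $v$, the nodes from $v$ down to the parent of $v'$ are split. The *length* of the move is the distance between $v$ and $v'$, which may be zero. A move of length $j$ changes the status of at least $j$ nodes. Each changed node receives the status it has in every pruning with leaf $v'$.

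We say that a changing pruning $\mathbf Q$ *follows* $\mathbf P$ if, whenever the status of a node differs between $\mathcal Q_{t-1}$ and $\mathcal Q_t$, its status in $\mathcal Q_t$ equals its status in $\mathcal P_t$.

**Lemma 1.** *If $\mathbf Q$ follows $\mathbf P$, and $\mathbf P$ has at most $G$ splits, then $\mathbf Q$ has at most $G$ splits and at most $2G$ changes of status.*

**Proof:** Suppose the status of $u$ in $\mathbf Q$ changes at times $t_1<t_2<\cdots$. The odd-numbered changes are its splits. In $\mathbf P$, the node $u$ is internal at times $t_1,t_3,\dots$ and is not internal at times $0,t_2,t_4,\dots$. So $\mathbf P$ splits $u$ at least once for each odd-numbered change. Sum over $u$. □

The *lazy version* $\mathbf Q$ of $\mathbf P$ obtains $\mathcal Q_t$ by moving $\mathcal Q_{t-1}$ along $x^t$ to $\mathrm{leaf}_{\mathcal P_t}(x^t)$. It makes the same predictions as $\mathbf P$, and it follows $\mathbf P$. By Lemma 1, its moves have total length at most $2G$.

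This suggests a master that keeps a weight for every pruning, starting with weight 1 on $\mathcal P_0$. Fix $0<\delta\le1/2$. On receiving $x^t$, each pruning keeps its weight and adds $\delta^j$ times that weight to each pruning it can reach by a move of length $j\ge1$ along $x^t$. There are at most two moves of each length, so the total weight grows by a factor of at most
$$1+2\sum_{j\ge1}\delta^j=\frac{1+\delta}{1-\delta}\le e^{3\delta}.\tag{1}$$
After the outcome is seen, the weight of $\mathcal P$ is multiplied by $h^t(\mathrm{leaf}_{\mathcal P}(x^t))$, where $h^t(v)>0$ measures how well node $v$ predicted. Let $\langle h^t\rangle$ be the weighted average of these factors. Comparing the final total weight with the contribution of the lazy version gives
$$-\sum_t\ln\langle h^t\rangle\le-\sum_t\ln h^t(\mathrm{leaf}_{\mathcal P_t}(x^t))+3\delta T+2G\ln(1/\delta).\tag{2}$$

The overhead in (2) does not depend on the tree. Unfortunately, these weights do not factor over the nodes, as the weights in [10] do. A split makes all the children of a node leaves at the same moment, and this correlates their subtrees.

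## 4. An efficient master algorithm

We will keep the correlations inside small pieces of the pruning, called tiles, and discard the correlations between tiles. Replacing a tile outright will cost about the logarithm of its depth. Tiles will have logarithmic size, so replacements will be rare enough to cost only a constant per split.

We first describe the data structure in a general form, since Section 5 uses it again. Each node $u$ has its own finite set $S(u)$ of *states*. Each state has a finite set of *exits*. These are nodes strictly below $u$, no two of which lie on a common path from the root. One state without exits is called *initial*. If $u\sqsubseteq x$, a state in $S(u)$ *stops* on $x$ if none of its exits lies on $x$.

A *configuration* consists of a finite set $R$ of nodes, called *anchors*, and a state $\tau_u\in S(u)$ for each anchor. We require that $R$ consist of $\lambda$ and the exits of these states. The anchors on a path $x$ then form a chain. The state of each has the next anchor as an exit, and the state of the last one stops.

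The master keeps a probability vector $w_u$ on each $S(u)$. In trial $t$ it uses *sharing coefficients* $\kappa^t(\tau,\tau')\in[0,1]$ between states of the same node $u\sqsubseteq x^t$. We require that:

- $\kappa^t(\tau,\tau)=1$;
- $\kappa^t(\tau,\tau')=0$ for $\tau\ne\tau'$, unless both stop on $x^t$;
- $\sum_{\tau'}\kappa^t(\tau,\tau')\le C_t$ for every $\tau$.

Let $\tilde w_u$ be the weights after sharing, as defined in Figure 1. For a function $h$ on the states that stop on $x^t$, define, from the bottom of the path upwards,
$$\bar h(u)=\sum_{\tau\in S(u)}\tilde w_u(\tau)\,\mathrm{val}_h(\tau),\qquad
\mathrm{val}_h(\tau)=\begin{cases}h(\tau)&\text{if $\tau$ stops on $x^t$,}\\ \bar h(v)&\text{if $\tau$ has an exit $v\sqsubseteq x^t$.}\end{cases}\tag{3}$$
Put $\langle h\rangle=\bar h(\lambda)/\bar{\mathbf 1}(\lambda)$, where $\mathbf 1$ is the constant function. Since $\bar h(\lambda)$ is linear in $h$ with nonnegative coefficients, $\langle h\rangle$ is a weighted average of the values of $h$.

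> **Input:** state sets $S(u)$ and a parameter $0<\gamma\le1/2$. Let $\gamma_u=\gamma/((|u|+1)(|u|+2))$.
>
> **Initialize** each $w_u$ with half its mass on the initial state and half spread uniformly. Store $w_u$ only once $u$ has been visited.
>
> **Do for** $t=1,2,\dots$
>
> - **Sharing:** for each $u\sqsubseteq x^t$, set $\tilde w_u(\tau')=\sum_\tau w_u(\tau)\kappa^t(\tau,\tau')$.
> - **Prediction:** compute the required average $\langle\cdot\rangle$ by (3).
> - **Update:** given a positive function $h=h^t$, for each $u\sqsubseteq x^t$ set
> $$w_u(\tau)\leftarrow(1-\gamma_u)\frac{\tilde w_u(\tau)\,\mathrm{val}_h(\tau)}{\bar h(u)}+\frac{\gamma_u}{|S(u)|}.$$

*Figure 1.* Pseudo-code for maintaining the weights.

Consider configurations $(R_t,\tau^t)$ for $t=0,\dots,T$, beginning with the single anchor $\lambda$ in its initial state. At each time $t\ge1$, some anchors in $R_t$ are declared *reset*. An anchor that is not reset must belong to $R_{t-1}$, and must keep its state if it is off the path $x^t$.

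The *cost* $M_t$ of step $t$ is a sum over the anchors in $R_t$. A reset anchor $u$ contributes $\ln(|S(u)|/\gamma_u)$. Any other anchor $u\sqsubseteq x^t$ contributes $-\ln\kappa^t(\tau_u^{t-1},\tau_u^t)$. The remaining anchors contribute nothing.

**Lemma 2.** *For any such sequence, let $\tau_*^t$ be the state of the $t$-th configuration that stops on $x^t$. Then*
$$-\sum_t\ln\langle h^t\rangle\le-\sum_t\ln h^t(\tau_*^t)+\sum_t(\ln C_t+M_t)+2\gamma T+\ln2.$$

**Proof:** Each $w_u$ is always a probability vector with entries at least $\gamma_u/|S(u)|$. Let $W_t=\prod_{u\in R_t}w_u(\tau_u^t)$, evaluated after trial $t$. Then $W_0\ge1/2$ and $W_T\le1$.

Let $\tilde W_t=\prod_{u\in R_t}\tilde w_u(\tau_u^t)$, evaluated after the sharing step of trial $t$, with $\tilde w_u=w_u$ off the path. The factor of a reset anchor is at least $\gamma_u/|S(u)|$, since $\tilde w_u\ge w_u$. The factor of any other anchor on the path is at least $w_u(\tau_u^{t-1})\kappa^t(\tau_u^{t-1},\tau_u^t)$. The other factors are unchanged. All factors of $W_{t-1}$ that are dropped or replaced are at most 1. Hence $\tilde W_t\ge e^{-M_t}W_{t-1}$.

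In the update, the ratios $\mathrm{val}_h(\tau_u^t)/\bar h(u)$ telescope along the chain of anchors on $x^t$. The $\gamma_u$ along a path sum to at most $\gamma$. Therefore
$$W_t\ge(1-\gamma)\,\tilde W_t\,\frac{h^t(\tau_*^t)}{\langle h^t\rangle\,\bar{\mathbf 1}(\lambda)}.$$

Finally, $\bar{\mathbf 1}(u)\le C_t$, by induction up the path. A state $\tau$ with an exit $v\sqsubseteq x^t$ contributes $w_u(\tau)\bar{\mathbf 1}(v)\le C_tw_u(\tau)$. A stopping state sends total weight at most $C_tw_u(\tau)$ to stopping states.

Multiply these inequalities over $t$, and use $-\ln(1-\gamma)\le2\gamma$. □

We now choose the states. Let
$$A(u)=\frac{|u|+2}{\gamma},\qquad k(u)=\Big\lceil\frac{\alpha}{10\sigma}\ln A(u)\Big\rceil .$$
A *tile* at $u$ is a pruning of $\mathcal T_u$ with at most $2k(u)$ internal nodes, in which some leaves other than $u$ may be marked as exits. The initial tile is $u$ alone.

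We need three estimates. Listing a tile's nodes in preorder, each as "internal", "exit" or "other leaf", gives a prefix-free code of length at most $2\sigma k(u)+1$. So the number $N(u)$ of tiles satisfies
$$N(u)\le3^{2\sigma k(u)+1}\le3^{2\sigma+1}A(u)^{\alpha/4}.\tag{4}$$
Since $1/\gamma_u\le A(u)^2$,
$$\ln\frac{N(u)^2}{\gamma_u}\le6\sigma k(u)+2\ln A(u)\le\frac{26\sigma}{\alpha}\,k(u).\tag{5}$$
Lastly, suppose $|u|\le|v|\le|u|+2k(u)$. Then $A(v)\le(1+k(u))A(u)\le A(u)^2$, because $A(u)\ge4$. Hence
$$k(u)\le k(v)\le2k(u).\tag{6}$$

Any set $R$ of nodes of a pruning, with $\lambda\in R$, cuts the pruning into pieces. The piece at $u\in R$ extends down to the next members of $R$, which are its exits. If every piece is a tile, we obtain a configuration, which we call a *tiling* of the pruning.

**Lemma 3.** *Let $\mathbf Q$ be the lazy version of a changing pruning with at most $G$ splits. There are tilings $(R_t,\tau^t)$ of the $\mathcal Q_t$, and a choice of resets, with the following properties.*

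1. *An anchor in $R_t$ that is not reset at time $t$ belongs to $R_{t-1}$ and keeps its exits. If it lies on $x^t$ and its tile stops on $x^t$, the tile changes by the move from $\mathcal Q_{t-1}$ to $\mathcal Q_t$. Otherwise its tile is unchanged.*
2. *For each $u\in R_t$, at most $2k(u)$ distinct nodes have been internal in its tile from its latest reset (or time 0) through time $t$.*
3. *The sum of $k(u)$ over all resets is at most $(4\sigma+1)G$.*

**Proof:** Give each anchor a counter, initially zero. We arrange that whenever the counter of $u$ is set to zero, its tile has at most $k(u)$ internal nodes.

Process a downward move one split at a time. The node being split is a non-exit leaf of exactly one tile, and we increment that tile's counter. When the counter of $u$ reaches $k(u)$, its tile has at most $2k(u)$ internal nodes, and we *renew* $u$ as follows.

If the tile has more than $k(u)$ internal nodes, let $v$ be a deepest node with more than $k(u)$ of them at or below it. Each child of $v$ that is internal in the tile becomes a new anchor. By the choice of $v$, each new tile has at most $k(u)$ internal nodes, which is small enough by (6). The old tile gives up at least $k(u)$ internal nodes, so it retains at most $k(u)$. Whether or not the tile was cut, we declare $u$ and any new anchors reset, and set their counters to zero.

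For an upward move to $v$, delete all anchors strictly below $v$. The only surviving tile that changes is that of the deepest anchor $u$ at or above $v$. If this tile loses an exit, declare $u$ reset, but leave its counter alone.

If a downward move causes a renewal, then every tile changed in that trial is reset in that trial. Otherwise the move lies within one tile and preserves its exits. The same is true of an upward move that causes no reset. This proves property 1.

For property 2, the tile had at most $k(u)$ internal nodes when its counter was last set to zero, and it has received at most $k(u)$ splits since.

For property 3, charge each reset caused by an upward move to one of the exits lost. That exit is a deleted anchor which is deeper than the reset one, so its value of $k$ is at least as large. A renewal of $u$ is thus responsible for resetting $u$, for resetting at most $\sigma$ new anchors, and for at most one later charge to each new anchor. By (6), these total at most $(4\sigma+1)k(u)$. The renewal uses up $k(u)$ splits, and $\mathbf Q$ has at most $G$ splits. □

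The master never computes these tilings; they serve only in the analysis. Set
$$b=120\sigma^2/\alpha .$$
By (5) and property 3, the resets cost at most $bG$ in total, provided that $|S(u)|\le N(u)^2$ for all $u$.

Now let $S(u)$ be the set of tiles at $u$, and let $\gamma=\delta$. Suppose tiles $\tau$ and $\tau'$ have the same exits, both stop on $x^t$, and $\tau'$ arises from $\tau$ by a move of length $j$ along $x^t$. Then we put $\kappa_\delta^t(\tau,\tau')=\delta^j$. All other coefficients between distinct tiles are zero, and $\kappa_\delta^t(\tau,\tau)=1$. By (1), we may take $C_t=e^{3\delta}$. A function on the nodes of $x^t$ is applied to a stopping tile by evaluating it at the tile's leaf on $x^t$.

The moves of the lazy version cost at most $2G\ln(1/\delta)$. Lemmas 2 and 3 therefore give an efficient counterpart of (2): for every $\mathbf P$ with at most $G$ splits,
$$-\sum_t\ln\langle h^t\rangle\le-\sum_t\ln h^t(\mathrm{leaf}_{\mathcal P_t}(x^t))+5\delta T+\big(2\ln(1/\delta)+b\big)G+\ln2.\tag{7}$$

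It remains to choose the predictions so that the term $5\delta T$ disappears. We use a slightly steeper version of a prediction function of Cesa-Bianchi et al. [2]. Fix $0<\beta<1$, and let
$$\varphi(r)=-\ln(1-(1-\beta)r),\qquad c=2\varphi(1/2)-10\delta,$$
with $\delta$ small enough that $c>0$. Let $\mathrm{clip}(z)$ be the point of $[0,1]$ nearest to $z$. The master computes $r^t=\langle\mathrm{pred}^t\rangle$ and predicts
$$\hat y^t=\mathrm{clip}\Big(\frac12+\frac{\varphi(r^t)-\varphi(1-r^t)}{2c}\Big).$$
If its loss is zero, it leaves every $w_u$ unchanged. Otherwise it updates with $h^t(v)=\beta^{|\mathrm{pred}^t(v)-y^t|}$.

Let $\rho=|r^t-y^t|$, which is also the weighted average of the mini-experts' losses. Since $\beta^\ell\le1-(1-\beta)\ell$ on $[0,1]$, we have $\varphi(\rho)\le-\ln\langle h^t\rangle$. Convexity gives $\varphi(\rho)+\varphi(1-\rho)\ge c+10\delta$. So on a trial with positive loss,
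$$|\hat y^t-y^t|\le\frac12+\frac{\varphi(\rho)-\varphi(1-\rho)}{2c}\le\frac{\varphi(\rho)-5\delta}{c}\le\frac{-\ln\langle h^t\rangle-5\delta}{c}.$$
Sum over these trials, and apply (7) to the subsequence that they form. The terms $5\delta$ cancel.

The work at a node $u\sqsubseteq x^t$ is $N(u)$ times a polynomial in $k(u)$. By (4), this is $O(A(u)^\alpha)$. We have proved our first main result.

**Theorem 1.** *Let $0<\alpha\le1$, $0<\beta<1$ and $0<5\delta<\ln(2/(1+\beta))$. For every template tree, every sequence of trials, and every changing pruning $\mathbf P$ with $G$ splits, the master above has loss at most*
$$\frac{L_{\mathbf P}\ln(1/\beta)+\big(2\ln(1/\delta)+120\sigma^2/\alpha\big)G+\ln2}{2\ln(2/(1+\beta))-10\delta}.$$
*It needs to know neither $T$ nor $G$, and trial $t$ takes time $O(|x^t|^{1+\alpha}\delta^{-\alpha})$.*

## 5. Optimal regret from pairs of tiles

Suppose now that integers $1\le G\le T$ are given. One can predict $r^t$ itself and update on every trial with $h^t(v)=e^{-\eta|\mathrm{pred}^t(v)-y^t|}$. Hoeffding's lemma gives $-\ln\langle h^t\rangle\ge\eta|r^t-y^t|-\eta^2/8$. With $\delta=G/(2T)$ and the best $\eta$, inequality (7) then bounds the regret by
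$$O\big(\sqrt{TG\ln(2T/G)}\big).\tag{8}$$
The logarithm pays for the exact time of each move. In this section we remove it. We approximate $\mathbf P$ by copies that react with shorter and shorter delays, and we learn the differences between successive copies.

Let $\gamma=G/(2T)$ and $I=\lceil\log_2(T/G)\rceil$. For $i=0,\dots,I$, put
$$p_i=\min\{1,2^iG/T\},\qquad\delta_i=2^{-i-1},\qquad\eta_i=\sqrt{2^iG/(8T)}\le1/2 .$$
The master marks each trial as *$i$-sampled* with probability $p_i$, independently. Let $\kappa_i^t$ be $\kappa^t_{\delta_i}$ on $i$-sampled trials and the identity on other trials.

The master runs $I+1$ instances of Figure 1, which we call learners. Learner 0 has tiles as its states and uses the coefficients $\kappa_0^t$. To a stopping state it assigns the value $d^t(\tau)=\mathrm{pred}^t(\tau)$.

For $i\ge1$, the states of learner $i$ at $u$ are the pairs $(\tau,\tau')$ of tiles at $u$ that have the same exits. The initial state is the pair of initial tiles. The sharing coefficients are the products of $\kappa_i^t$ on the first tile and $\kappa_{i-1}^t$ on the second. A stopping state has the value
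$$d^t(\tau,\tau')=\mathrm{pred}^t(\tau)-\mathrm{pred}^t(\tau').$$

Learner $i$ outputs its average $z_i^t=\langle d^t\rangle$. The master predicts $\mathrm{clip}(z^t)$, where $z^t=\sum_iz_i^t$. It then sets $g^t=\mathrm{sign}(z^t-y^t)$, and learner $i$ updates with $h^t=1-\eta_ig^td^t$. This is the update of Cesa-Bianchi, Mansour and Stoltz [3].

For the analysis, fix the sequence of trials and a changing pruning $\mathbf P$ with at most $G$ splits. Take its lazy version $\mathbf Q$ and the tilings of Lemma 3. None of these depends on the sampling.

For each $i$ and each anchor $u\in R_t$, define a *delayed tile* $\tau^t_{u,i}$ as follows.

- At time 0, or if $u$ is reset at time $t$, it equals $\tau_u^t$.
- Otherwise, if $t$ is $i$-sampled, $u\sqsubseteq x^t$, and $\tau_u^t$ stops on $x^t$, it is obtained by moving $\tau_{u,i}^{t-1}$ along $x^t$ to $\mathrm{leaf}_{\mathcal Q_t}(x^t)$.
- In all other cases it equals $\tau_{u,i}^{t-1}$.

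Let $f_i^t$ be the prediction of the delayed tile that stops on $x^t$.

**Lemma 4.** *Each $\tau^t_{u,i}$ is a tile with the same exits as $\tau_u^t$. For each $i$, the moves of the delayed tiles have total length at most $2G$, and the expected number of trials with $f_i^t\ne\xi^t$ is at most $2G/p_i$. Moreover, $f_I^t=\xi^t$ for all $t$.*

**Proof:** We prove the first claim by induction on $t$. Exits do not change between resets. A move of a delayed tile starts at a non-exit leaf and ends at a leaf of $\tau_u^t$, below which there is no exit. So the move preserves the exits. It splits only nodes that are internal in $\tau_u^t$. By property 2 of Lemma 3, the result has at most $2k(u)$ internal nodes.

The delayed tiles for a given $i$ therefore fit together into a changing pruning. We claim that it follows $\mathbf Q$. At time $t$, the status of a node $v$ is determined by the tile of the deepest anchor $u$ at or above $v$. If $u$ is reset, this status agrees with $\mathcal Q_t$. If not, then $u$ kept its exits, so it was also the deepest such anchor at time $t-1$. In that case only a move can have changed the status of $v$, and the move makes it agree with $\mathcal Q_t$. Lemma 1 now bounds the total length of the moves by $2G$.

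Call trial $t$ *late* if a delayed tile would make a move of positive length, were $t$ to be $i$-sampled. Lateness is determined by the sampling before time $t$. At most $2G$ late trials are sampled, so the expected number of late trials is at most $2G/p_i$. Finally, $f_i^t\ne\xi^t$ can hold only on a late trial that is not sampled, and $p_I=1$. □

Put $f_{-1}^t=0$ and $e_i^t=f_i^t-f_{i-1}^t$, so that $\sum_ie_i^t=\xi^t$. We have
$$\mathbb E\sum_t(e_i^t)^2\le8T/2^i.\tag{9}$$
For $i=0$ this is trivial. For $i\ge1$, Lemma 4 bounds the left side by $4G/p_{i-1}$, and $p_{i-1}=2^{i-1}G/T$.

Apply Lemma 2 to learner $i$, with the states $(\tau^t_{u,i},\tau^t_{u,i-1})$, or $\tau^t_{u,0}$ if $i=0$. Its terms are bounded as follows.

- The resets cost at most $bG$.
- The moves cost at most $4G\ln(1/\delta_i)\le3(i+1)G$.
- We have $\mathbb E\sum_t\ln C_t\le3G$, since $3\delta_jp_jT\le3G/2$ for every $j$.
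- We have $2\gamma T+\ln2\le2G$.

Now use $a\le-\ln(1-a)\le a+a^2$ for $|a|\le1/2$, together with (9):
$$\eta_i\,\mathbb E\sum_tg^t(z_i^t-e_i^t)\le\eta_i^2\,\mathbb E\sum_t(e_i^t)^2+(b+3i+8)G\le(b+3i+9)G.$$
Clipping cannot increase the loss, and convexity gives $|z^t-y^t|-|\xi^t-y^t|\le g^t(z^t-\xi^t)$. Hence
$$\mathbb E\,L_A-L_{\mathbf P}\le\sqrt{8TG}\,\sum_{i\ge0}(b+3i+9)\,2^{-i/2}\le11\,b\sqrt{TG}.$$
The work at node $u$ is at most $(I+1)N(u)^2$ times a polynomial in $k(u)$. Since $I=O(\ln A(u))$, this is again $O(A(u)^\alpha)$ by (4).

A matching lower bound is standard. Let the root predict 0 and all other nodes predict 1. Use independent fair outcomes in $G$ blocks of $s=\lfloor T/G\rfloor$ trials. In any leftover trials, let all mini-experts be correct. With at most $G$ splits, a changing pruning can predict the majority outcome in every block. By Khintchine's inequality, a sum of $s$ random signs has expected absolute value at least $\sqrt{s/2}$. So every master has expected regret at least $G\sqrt{s/8}\ge\sqrt{TG}/4$. This completes the proof of the following theorem.

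**Theorem 2.** *Let $1\le G\le T$ and $0<\alpha\le1$. For every template tree and every fixed sequence of $T$ trials, the master of this section has expected regret $O(\sqrt{TG})$ against every changing pruning with at most $G$ splits. Trial $t$ takes time $O(|x^t|^{1+\alpha}(T/G)^\alpha)$. Conversely, on every template tree, every master has expected regret at least $\sqrt{TG}/4$ on some sequence, against some such changing pruning.*

The loss is linear in $\hat y^t\in[0,1]$. So if running time is ignored, the master can output its expected prediction and obtain the same bound deterministically.

## 6. A lower bound for bottom-up averaging

In this section we show that a constant cost per split cannot be obtained by retuning the usual recursive average. Call a master *bottom-up* if it predicts $r^t(\lambda)$, where $r^t(u)=\mathrm{pred}^t(u)$ at the last node of $x^t$, and elsewhere on the path
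$$r^t(u)=\theta^t(u)\,\mathrm{pred}^t(u)+(1-\theta^t(u))\,r^t(u').$$
Here $u'$ is the child of $u$ on $x^t$. The coefficient $\theta^t(u)\in[0,1]$ may be any function of $u$, the instances so far, the earlier outcomes, and the earlier predictions of the mini-experts in $\mathcal T_u$.

The weighted average computed in [10] has this form, as do the mixing rules of [17] and [16]. Our bound concerns masters that output this average. It does not cover a nonlinear function applied to the average afterwards.

Let $n>16$, and let $x$ be an instance whose path $v_0,v_1,\dots$ has length at least $2n$. Let $T=ns$ for an integer $s\ge\ln(n/16)$, and divide the trials into blocks $0,\dots,n-1$ of length $s$. Put
$$\Delta=\tfrac14\sqrt{\ln(n/16)/s}\le\tfrac14 .$$
Every instance will be $x$ and every outcome will be 0, so that a prediction equals its own loss.

We define $n+1$ distributions on the mini-experts' predictions.

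- Under the *null* distribution, $v_0,\dots,v_{2n-1}$ predict independent fair bits, and the remaining nodes predict $1/2-\Delta$. The competitor is the smallest pruning with leaf $v_{2n}$.
- Distribution $a$, for $0\le a<n$, differs only in that, during block $i$, the bits of $v_{a+i}$ have mean $1/2-2\Delta$. In block $i$, the competitor is the smallest pruning with leaf $v_{a+i}$.

Each competitor has at most $2n$ splits. Let $D_{\rm null}$ and $D_a$ be the corresponding expected regrets. Below, $\mathbb E$ and $\Pr$ refer to the null distribution.

Fix a trial $t$ in block $i$, and write $\theta_j=\theta^t(v_j)$. These coefficients are independent of the bits of trial $t$. Let $B_t$ be the event that $\sum_{j<2n}\theta_j>1$. On $B_t$, the nodes $v_0,\dots,v_{2n-1}$ together receive weight $1-\prod_{j<2n}(1-\theta_j)\ge1/2$. Hence
$$D_{\rm null}\ge\frac\Delta2\sum_t\Pr(B_t).\tag{10}$$

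Now consider distribution $a$, and let $j=a+i$. Among the earlier predictions made in $\mathcal T_{v_j}$, only the bits of $v_j$ in the current block are distributed differently from the null. Let $\Lambda_j$ be their likelihood ratio. The mean of $\theta_j$ under distribution $a$ is then $\mathbb E[\theta_j\Lambda_j]$. Node $v_j$ receives weight at most $\theta_j$, and every other node has expected loss larger by at least $\Delta$. So trial $t$ contributes at least $\Delta(1-\mathbb E[\theta_j\Lambda_j])$ to $D_a$.

As $a$ varies, $j$ takes $n$ distinct values. Under the null distribution the corresponding $\Lambda_j$ are independent, have mean 1, and satisfy
$$\mathbb E\Lambda_j^2\le(1+16\Delta^2)^s\le n/16 .$$
Let $\bar\Lambda$ be their average. Considering $B_t$ and its complement separately gives
$$\frac1n\sum_j\theta_j\Lambda_j\le\mathbf 1_{B_t}+|\bar\Lambda-1|+\frac1n\Big(\sum_j\Lambda_j^2\Big)^{1/2}.$$
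By Jensen's inequality, each of the last two terms has expectation at most $1/4$. Summing over the trials, we get
$$\frac1n\sum_aD_a\ge\Delta\sum_t\Big(\frac12-\Pr(B_t)\Big).$$
Together with (10), this shows that $2D_{\rm null}+\frac1n\sum_aD_a\ge\Delta T/2$. One of the expected regrets is therefore at least $\Delta T/6$, which proves the following.

**Theorem 3.** *Let $n>16$, and suppose some instance has a path of length at least $2n$. Let $T\ge n\ln(n/16)$ be a multiple of $n$. For every bottom-up master, there are a sequence of $T$ trials and a changing pruning $\mathbf P$ with at most $2n$ splits such that*
$$L_A-L_{\mathbf P}\ge\frac1{24}\sqrt{Tn\ln(n/16)}.$$
*Moreover, $\mathbf P$ can be chosen so that it is never cut back.*

For example, take $T=n\lceil\ln n\rceil$. Every bottom-up master then has regret $\Omega(T)$ on some sequence. The master behind (8), which also outputs a plain weighted average of the mini-experts, has regret $o(T)$.

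## 7. Other applications and extensions

Our method also applies to data compression, where a pruning is a variable-length context model. Let each mini-expert supply a positive distribution on the next symbol, and let the master code with their weighted average. Take $h^t(v)$ to be the probability that node $v$ gave to the symbol that occurred. With $\delta=G/(2T)$, inequality (7) shows that the code length exceeds that of any changing pruning with at most $G$ splits by at most
$$2G\ln(T/G)+O(G)$$
nats. No bound on the length of the contexts is needed, provided that each instance has a finite path.

For arbitrary mini-experts and $2G\le T$, this is optimal up to the $O(G)$ term. Let the root give probability nearly 1 to the symbol 0, and let all other nodes give probability nearly 1 to the symbol 1. There are $\binom{T+1}{2G}\ge(T/2G)^{2G}$ binary strings of length $T$ with exactly $G$ runs of ones. Each of them receives a code length arbitrarily close to zero from some changing pruning with $G$ splits. Any master must give one of them a code length of at least $2G\ln(T/2G)$.

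One gap remains between Theorem 1 and its counterpart for a fixed pruning. Our running time has exponent $1+\alpha$, and our cost per split grows as $1/\alpha$. We do not know whether a constant cost per split can be achieved in time strictly linear in the length of the path.
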